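\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathrm E}
\newcommand{\J}{\mathcal J}
\newcommand{\En}{\mathcal E}

\begin{document}

\title{Stein factors, mean oscillation and information inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ley and Swan showed that a probability metric is dominated by the square root
of the generalized Fisher information distance whenever its Stein solutions
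are uniformly bounded. We determine exactly which integral probability
metrics are so dominated. For every continuous positive target density on an
interval, the best constant is, up to absolute factors, an explicit mean
oscillation of the Stein solutions. More generally, we estimate from both
sides the largest change of an expectation over a Fisher information ball of
any radius. For log-concave targets on the line the best constant is
equivalent to a classical BMO norm. For these targets we also show that every
such inequality remains true with the $L\log L$ norm of the score difference
in place of its $L^2$ norm, and that the strongest dominated metric is
equivalent to a Hardy space norm. As an application we characterize the
targets which satisfy Shimizu's inequality for the supremum distance.
\end{abstract}

\section{Introduction}

Let $p$ and $q$ be densities on the line, let $r=p'/p-q'/q$, and let $f_l$
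solve the Stein equation $(fp)'/p=l-\E_p[l(X)]$. Ley and Swan \cite{LS} used
the identity
\begin{equation}\label{eq:identity}
  \E_q[l(X)]-\E_p[l(X)]=\E_q[f_l(X)\,r(X)]
\end{equation}
and the Cauchy--Schwarz inequality to prove bounds of the form
\begin{equation}\label{eq:main}
  d_{\mathcal H}(p,q):=\sup_{l\in\mathcal H}
  \big|\E_q[l(X)]-\E_p[l(X)]\big|\le\kappa\sqrt{\J(p,q)},
\end{equation}
where $\J(p,q)=\E_q[r(X)^2]$ is the \emph{generalized Fisher information
distance}. These extend Gaussian inequalities from \cite{Sh75,JB}. The
constant in \cite{LS} is $\sup_l\E_q[f_l(X)^2]^{1/2}$, and its supremum over
$q$ is the \emph{Stein factor} $\sup_l\|f_l\|_\infty$.

We ask for a converse. Given $p$, which classes $\mathcal H$ satisfy
\eqref{eq:main} for all $q$, and how large is the best $\kappa$? With relative
entropy in place of $\J$ the answer is classical: the functions in
$\mathcal H$ must be uniformly sub-Gaussian under $p$ \cite{BG}. For $\J$ it
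turns out that the Stein factor need not be finite. What matters is the mean
oscillation of the Stein solutions.

The closest earlier results come from two directions. Guillin, L\'eonard, Wu
and Yao \cite{GLWY} showed that \eqref{eq:main} is equivalent to a deviation
bound for a reversible diffusion, and to a family of eigenvalue bounds. They
identified the total variation case with the Poincar\'e inequality, and gave
sufficient conditions for other classes through the Poisson equation and
through Lyapunov functions. Further sufficient conditions, for individual
functions $l$, are in \cite{GGW}. In a different context, Maz'ya and Verbitsky
\cite[Theorem V]{MV} proved that
$|\langle Qu,u\rangle|\le C\|u\|_2\|\nabla u\|_2$ holds for Lebesgue measure
on $\R^n$, $n\ge2$, if and only if $\nabla\Delta^{-1}Q\in\mathrm{BMO}$; the
sufficiency is dual to a Hardy space estimate of the kind found in
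\cite{CLMS}. They also describe the form bounded perturbations of $-d^2/dx^2$
\cite[Theorem III]{MV}. Their results are the unweighted models for ours. Here
the weight is an arbitrary continuous positive density on an interval, with no
doubling, curvature or spectral gap assumption, and the constants do not
depend on it. We know of no earlier explicit necessary and sufficient
condition for \eqref{eq:main} which covers general classes $\mathcal H$. Our
results are univariate, and we have not tried to optimize the absolute
constants.

Section \ref{sec:setup} fixes the framework. In Section \ref{sec:general} we
answer the question for all such targets (Theorem \ref{th:best}), by
estimating the range of an expectation over each ball $\{\J\le\epsilon^2\}$
(Theorem \ref{th:ball}). In Section \ref{sec:lc} we take $p$ log-concave. We
show that the criterion is then membership in BMO and that \eqref{eq:main}
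improves itself (Theorem \ref{th:bmo}), and we identify the strongest metric
which satisfies it (Corollary \ref{cor:hardy}). Section \ref{sec:appl}
contains applications and examples.

\section{The density approach and its constants}\label{sec:setup}

Let $\mathcal G$ be the set of probability densities $p$ which are positive
and continuous on an open interval $S=(a,b)$, possibly unbounded, and vanish
elsewhere. Write $P$ for the distribution function and
$\mathcal T_pf=(fp)'/p$ for the Stein operator of \cite{LS}. Let
$\mathcal Q(p)$ be the set of densities $q=hp$ with $h$ positive and locally
absolutely continuous on $S$. For such $q$ put
\[
  r=-h'/h,\qquad \J(p,q)=\E_q[r(X)^2].
\]
Allowing $h$ to vanish would not change the constants studied below, since
mixing $q$ with a small multiple of $p$ does not increase $\J$.

A \emph{test function} is a Borel function $l$ with $\E_p|l(X)|<\infty$. To
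cover the supremum distance we also admit the Dirac masses $l=\delta_y$,
$y\in S$, with $\E_q[\delta_y(X)]=q(y)$. We write
\[
  \Delta_l(q)=\E_q[l(X)]-\E_p[l(X)].
\]
Whenever $\Delta_l(q)$ occurs, including under a supremum, we consider only
pairs $(l,q)$ with $\E_q|l(X)|<\infty$. The Stein solution is
\[
  f_l=\frac{g_l}{p},\qquad
  g_l(x)=\int_{(a,x]}\big(l(y)-\E_p[l(X)]\big)p(y)\,dy .
\]
The function $g_l$ has bounded variation and tends to $0$ at both ends of $S$.
Hence, for locally absolutely continuous $h$ with $h'\in L^1(S)$,
\begin{equation}\label{eq:ibp}
  \int_S h\,dg_l=-\int_S g_l\,h'\,dx .
\end{equation}
When $q=hp\in\mathcal Q(p)$, this is \eqref{eq:identity}.

\begin{definition}
For $p\in\mathcal G$, a test function $l$ and $\epsilon>0$, let
\[
  \omega_p(l,\epsilon)=\sup\big\{|\Delta_l(q)|:\ q\in\mathcal Q(p),\
  \J(p,q)\le\epsilon^2\big\},\qquad
  K_p(l)=\sup_{\epsilon>0}\frac{\omega_p(l,\epsilon)}{\epsilon}.
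\]
\end{definition}

The best constant in \eqref{eq:main} is thus $\sup_{l\in\mathcal H}K_p(l)$.
We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if
$A\lesssim B\lesssim A$. The constant $C$ is absolute unless we say otherwise,
and both sides may be infinite.

Two elementary lemmas will each be used twice.

\begin{lemma}\label{lem:trunc}
Let $\Phi:[0,\infty)\to[0,\infty)$ be Borel with $\Phi(0)=0$, and let
$C_1,C_2>0$. Suppose that
\[
  \Big|\int_S h\,dg_l\Big|\le C_1\int_S hp\,dx
  +C_2\int_S\Phi(|h'|/h)\,hp\,dx
\]
for all positive absolutely continuous $h$ which are constant near each end of
$S$. Then $|\Delta_l(q)|\le C_1+C_2\E_q[\Phi(|r(X)|)]$ for
$q\in\mathcal Q(p)$. Also, without this hypothesis, \eqref{eq:identity} holds
whenever $\E_q|l(X)|$ and $\E_q|f_l(X)r(X)|$ are finite.
\end{lemma}

\begin{proof}
Let $q=hp$. Let $\pi_j$ be the nearest point projections onto a sequence of
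compact intervals increasing to $S$, and put $h_{n,j}=\min(h\circ\pi_j,n)$. At
almost every point, either $h_{n,j}'=0$ or $(h_{n,j},h_{n,j}')=(h,h')$. Apply
the hypothesis, respectively \eqref{eq:ibp}, to $h_{n,j}$. Then let
$j\to\infty$ and afterwards $n\to\infty$, using dominated convergence.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $O$ be $\R$ or $(0,1)$ and let $\rho:O\to(0,\infty)$ be $1$-Lipschitz. If
$O=(0,1)$, assume that $\rho(t)\le\min(t,1-t)$. Then $O$ is the union of
intervals $I_k=[s_k,s_{k+1}]$, $k\in\mathbb Z$, whose lengths $\ell_k$ satisfy
\begin{equation}\label{eq:cells}
  \ell_k\le\rho\le3\ell_k\ \text{ on }I_k,\qquad
  \tfrac13\rho(s_k)\le\ell_{k-1},\ell_k\le\tfrac12\rho(s_k).
\end{equation}
Moreover, if $G$ is bounded and measurable, $H$ is absolutely continuous and
constant near each end of $O$, and $c_k\to0$ as $|k|\to\infty$, then
\begin{equation}\label{eq:abel}
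  \Big|\int_O GH'\Big|\le\sum_k\int_{I_k}|G-c_k|\,|H'|
  +\sum_k|c_k-c_{k-1}|\,|H(s_k)| .
\end{equation}
\end{lemma}

\begin{proof}
Start from any $s_0$. The intermediate value theorem gives successive points,
in both directions, with $2\ell_k=\min(\rho(s_k),\rho(s_{k+1}))$. The
Lipschitz property gives \eqref{eq:cells}, so the points do not accumulate in
$O$. For \eqref{eq:abel}, write $G=(G-c_k)+c_k$ on $I_k$ and sum
$\sum_kc_k(H(s_{k+1})-H(s_k))$ by parts.
\end{proof}

\section{Mean oscillation and the generalized Fisher information distance}
\label{sec:general}

As in Muckenhoupt's work on Hardy inequalities \cite{Mu}, the relevant length
of an interval is the integral of $1/p$ over it. We therefore pass to the
\emph{natural scale}
\[
  \sigma(x)=\int_{P^{-1}(1/2)}^x\frac{dy}{p(y)},\qquad x\in S.
\]
Let $\mu$ be the law of $\sigma(X)$ under $p$, viewed as a probability measure
on all of $\R$. Its density $m$ satisfies $m\circ\sigma=p^2$ and vanishes
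outside $\sigma(S)$. Similarly, define $G:\R\to\R$ by
\[
  G\circ\sigma=g_l,\qquad G=0\ \text{ outside }\sigma(S).
\]
This function is bounded and tends to $0$ at $\pm\infty$. For a bounded
interval $I\subset\R$ of length $|I|>0$, let $2I$ be the concentric interval
of double length and let $G_I$ be the Lebesgue average of $G$ over $I$.

\begin{definition}
Put $V_l(I)=\int_I(G-G_I)^2\,ds$ and, with the convention $0/0=0$,
\begin{align*}
  B_p(l)&=\sup_I\sqrt{V_l(I)/\mu(2I)},\\
  \Omega_p(l,\epsilon)&=\epsilon^2\sup\Big\{\sqrt{|I|\,V_l(I)}:\
  \epsilon^2|I|\,\mu(2I)\le4\Big\}.
\end{align*}
\end{definition}

\begin{remark}
If $I=\sigma(D)$ for an interval $D\subset S$, then
\[
  V_l(I)=\min_{c\in\R}\int_D\Big(f_l-\frac cp\Big)^2p\,dx .
\]
So $B_p(l)$ measures the local distance from $f_l$ to the solutions of
$\mathcal T_pf=0$. Dividing by the mass of an enlarged interval is a familiar
device for non-doubling measures, see \cite{To}. We always have
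\begin{equation}\label{eq:between}
  \Big(\int_\R G^2\,ds\Big)^{1/2}=\E_p[f_l(X)^2]^{1/2}
  \le B_p(l)\le\|f_l\|_\infty .
\end{equation}
The upper bound follows from $V_l(I)\le\int_IG^2\,ds$. The lower bound follows
from Fatou's lemma, because $G_{[-n,n]}\to0$.
\end{remark}

Fix $\lambda>0$. Let $\mathcal D$ be the space of absolutely continuous
$u:\R\to\R$ whose derivative is square integrable and compactly supported, and
set
\[
  \En(u)=\int u'^2\,ds+\lambda^2\int u^2\,d\mu .
\]
Let $\rho(s)$ be the unique positive solution of
\begin{equation}\label{eq:rho}
  \lambda^2\rho\;\mu([s-\rho,s+\rho])=1 .
\end{equation}
The interval of radius $\rho(s)+|s-s'|$ about $s'$ contains the interval of
radius $\rho(s)$ about $s$, so $\rho$ is $1$-Lipschitz. Such radii go back to
Otelbaev, and the next lemma is an inequality of Fefferman--Phong type;
compare \cite{Shen}. To avoid any assumption on $\mu$, we build the Hardy
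weight from two positive solutions, as in \cite{DFP}.

\begin{lemma}\label{lem:hardy}
For all $u\in\mathcal D$ we have $\int(u/\rho)^2\,ds\le16\,\En(u)$.
\end{lemma}

\begin{proof}
Fix $L>0$. Let $\psi_+$ and $\psi_-$ solve $\psi''=\lambda^2m\psi$ on $[-L,L]$
with
\[
  \psi_+(-L)=\psi_-(L)=1,\qquad\psi_+'(-L)=\psi_-'(L)=0.
\]
Both are positive and convex. The functions $w_\pm=\psi_\pm'/\psi_\pm$ satisfy
$w_\pm'+w_\pm^2=\lambda^2m$ and $w_-\le0\le w_+$. Integration by parts gives
\[
  \int_{-L}^L(u'-w_\pm u)^2
  =\int_{-L}^L(u'^2+\lambda^2mu^2)-\big[w_\pm u^2\big]_{-L}^L\le\En(u).
\]
With $\gamma=w_+-w_-$, the triangle inequality yields
$\int_{-L}^L\gamma^2u^2\le4\En(u)$.

Now take $s$ with $|s|+\rho(s)\le L$. Let $\Psi$ equal $\psi_+/\psi_+(s)$ on
$[-L,s]$ and $\psi_-/\psi_-(s)$ on $[s,L]$. By convexity,
$\Psi(t)\ge1-\gamma(s)|t-s|$. Integrating the differential equation and using
$\Psi>0$ and \eqref{eq:rho}, we get
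\[
  \gamma(s)=\lambda^2\int_{-L}^L\Psi\,d\mu
  \ge\frac{1-\gamma(s)\rho(s)}{\rho(s)} .
\]
Thus $1/\rho(s)\le2\gamma(s)$. It remains to let $L\to\infty$.
\end{proof}

\begin{theorem}\label{th:ball}
For every $p\in\mathcal G$, every test function $l$ and every $\epsilon>0$,
\[
  \tfrac1{10}\,\Omega_p(l,\epsilon)\le\omega_p(l,\epsilon)
  \le100\,\Omega_p(l,\epsilon).
\]
\end{theorem}

\begin{proof}
Take $\lambda=\epsilon/2$. Call $I$ \emph{admissible} if
$\lambda^2|I|\mu(2I)\le1$. For an interval with centre $s$, this means that
$|I|\le\rho(s)$. For $u\in\mathcal D$ put $Q(u)=-\int G\,(u^2)'\,ds$. By
\eqref{eq:ibp} and a change of variables,
\begin{equation}\label{eq:change}
  Q(u)=\int_S(u\circ\sigma)^2\,dg_l,\qquad
  \int_S\big((u\circ\sigma)'\big)^2p\,dx=\int_{\sigma(S)}u'^2\,ds .
\end{equation}

We begin with the lower bound, assuming $\omega=\omega_p(l,\epsilon)<\infty$.
If $\En(u)<\lambda^2$, then $h=(u\circ\sigma)^2+1-\int u^2\,d\mu$ is positive
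and bounded, and $q=hp$ belongs to $\mathcal Q(p)$. By \eqref{eq:change},
$\J(p,q)\le4\int u'^2\,ds\le\epsilon^2$ and $\Delta_l(q)=Q(u)$. By homogeneity,
\begin{equation}\label{eq:form}
  |Q(u)|\le\lambda^{-2}\omega\,\En(u)\qquad\text{for all }u\in\mathcal D .
\end{equation}
We polarize this inequality with a cutoff, a standard step in form boundedness
problems such as those of \cite{MV}. Let $I$ be admissible, with length $\ell$
and $V_l(I)>0$. Let $\chi$ be continuous, equal to $1$ on $I$, equal to $0$
outside $2I$, and affine on the two remaining intervals. Let $v$ vanish
outside $I$ and satisfy
\[
  v'=\frac{2(G-G_I)}{\sqrt{\ell\,V_l(I)}}\quad\text{on }I .
\]
Then $\int\chi'^2=\int v'^2=4/\ell$ and $|v|\le\frac12\int|v'|\le1$. Since $I$
is admissible, $\En(\chi)$ and $\En(v)$ are at most $5/\ell$. As $\chi v=v$,
\eqref{eq:form} gives
\[
  8\sqrt{V_l(I)/\ell}=4\int Gv'=Q(\chi-v)-Q(\chi+v)
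  \le\frac{2\omega}{\lambda^2}\big(\En(\chi)+\En(v)\big)
  \le\frac{20\,\omega}{\lambda^2\ell}.
\]
This says that $\omega\ge\frac1{10}\epsilon^2\sqrt{\ell\,V_l(I)}$.

For the upper bound, let $A$ be a finite number larger than
$\epsilon^{-2}\Omega_p(l,\epsilon)$. Apply Lemma \ref{lem:cells} to $\rho$ and
put $c_k=G_{I_k}$, so that $c_k\to0$ as $|k|\to\infty$. For every interval $I$,
\begin{equation}\label{eq:double}
  |I|\,V_l(I)=\iint_{s,t\in I,\ s<t}(G(s)-G(t))^2\,ds\,dt .
\end{equation}
By \eqref{eq:cells}, $I_{k-1}\cup I_k$ lies in the admissible interval with
centre $s_k$ and length $\rho(s_k)$. Therefore \eqref{eq:double} and Jensen's
inequality give
\begin{equation}\label{eq:osc}
  \|G-c_k\|_{L^2(I_k)}\le\frac A{\sqrt{\ell_k}},\qquad
  |c_k-c_{k-1}|\le\frac A{\sqrt{\ell_{k-1}\ell_k}} .
\end{equation}
For $u\in\mathcal D$ put $u_k=\ell_k^{-1/2}\max_{I_k}|u|$. Then
\[
  u_k\le\ell_k^{-1}\|u\|_{L^2(I_k)}+\|u'\|_{L^2(I_k)}
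  \le3\|u/\rho\|_{L^2(I_k)}+\|u'\|_{L^2(I_k)},
\]
so $(\sum_ku_k^2)^{1/2}\le13\sqrt{\En(u)}$ by Lemma \ref{lem:hardy}. From
\eqref{eq:abel} with $H=u^2$, \eqref{eq:osc} and the Cauchy--Schwarz
inequality we obtain
\[
  |Q(u)|\le2A\sum_ku_k\|u'\|_{L^2(I_k)}+A\sum_ku_{k-1}u_k
  \le(26+169)\,A\,\En(u).
\]
Let $h$ be as in the hypothesis of Lemma \ref{lem:trunc}, with
$\int h'^2p/h<\infty$. Apply the last bound to $u=\sqrt h\circ\sigma^{-1}$,
extended to $\R$ by constants. By \eqref{eq:change} and Lemma \ref{lem:trunc}
with $\Phi(x)=x^2$,
\[
  |\Delta_l(q)|\le\tfrac{195}4A\big(\epsilon^2+\J(p,q)\big),
  \qquad q\in\mathcal Q(p).
\]
This is at most $100A\epsilon^2$ when $\J(p,q)\le\epsilon^2$.
\end{proof}

In particular, convergence to $p$ in the sense of $\J$ implies convergence in
$d_{\mathcal H}$ if and only if
$\sup_{l\in\mathcal H}\Omega_p(l,\epsilon)\to0$ as $\epsilon\to0$. The converse
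to the theorem of Ley and Swan also follows.

\begin{theorem}\label{th:best}
For every $p\in\mathcal G$ and every test function $l$,
\[
  \tfrac15B_p(l)\le K_p(l)\le200\,B_p(l).
\]
Hence \eqref{eq:main} holds for some finite $\kappa$ and all
$q\in\mathcal Q(p)$ if and only if $\sup_{l\in\mathcal H}B_p(l)<\infty$.
\end{theorem}

\begin{proof}
If $\mu(2I)=0$, then $V_l(I)=0$. Otherwise $I$ is admissible exactly when
$\epsilon\le2/\sqrt{|I|\mu(2I)}$. Exchanging the suprema over $I$ and
$\epsilon$ gives $\sup_\epsilon\Omega_p(l,\epsilon)/\epsilon=2B_p(l)$. Now
apply Theorem \ref{th:ball}.
\end{proof}

\section{The constants for log-concave targets}\label{sec:lc}

In this section $p\in\mathcal G$ is log-concave. This includes the power
exponential targets of \cite[Section 4]{LS}. We read the Stein solution in the
quantile variable and extend it by zero:
\[
  F_l=f_l\circ P^{-1}\ \text{ on }(0,1),\qquad F_l=0\ \text{ elsewhere}.
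\]
The BMO norm of $F:\R\to\R$ is
\[
  \|F\|_*=\sup_W\frac1{|W|}\int_W|F-F_W|\,dt,
\]
where $W$ ranges over the bounded intervals of $\R$. It is infinite if $F$ is
not locally integrable. The John--Nirenberg inequality \cite{JN} states that,
for an absolute constant $c>0$,
\begin{equation}\label{eq:jn}
  \|F\|_*\le1\quad\Longrightarrow\quad
  \int_We^{c|F-F_W|}\,dt\le2|W|\ \text{ for all }W.
\end{equation}
We shall also use the $L\log L$ norm of the score difference,
\[
  \mathcal L(p,q)=\inf_{\lambda>0}\Big\{\lambda+
  \E_q\big[|r(X)|\log\big(e+|r(X)|/\lambda\big)\big]\Big\}.
\]
For $1<\theta\le2$ we have $\log(e+x)\le1+x^{\theta-1}/(\theta-1)$. Choosing
$\lambda=\|r\|_{L^\theta(q)}$ gives
\begin{equation}\label{eq:LlogL}
  \mathcal L(p,q)\le\Big(2+\frac1{\theta-1}\Big)\|r\|_{L^\theta(q)},
  \qquad\text{in particular}\quad\mathcal L(p,q)\le3\sqrt{\J(p,q)} .
\end{equation}

\begin{theorem}\label{th:bmo}
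Let $p\in\mathcal G$ be log-concave and let $l$ be a test function.
\begin{enumerate}[(i)]
\item If $\|F_l\|_*<\infty$, then
$|\Delta_l(q)|\le C\|F_l\|_*\,\mathcal L(p,q)$ for all $q\in\mathcal Q(p)$,
where $C$ is absolute.
\item If $1<\theta<\infty$ and $|\Delta_l(q)|\le\kappa\|r\|_{L^\theta(q)}$ for
all $q\in\mathcal Q(p)$, then $\|F_l\|_*\le C_\theta\kappa$, where $C_\theta$
depends only on $\theta$.
\end{enumerate}
Consequently
\[
  K_p(l)\asymp\|F_l\|_* ,
\]
and if $d_{\mathcal H}(p,q)\le\kappa\sqrt{\J(p,q)}$ for all
$q\in\mathcal Q(p)$, then $d_{\mathcal H}(p,q)\lesssim\kappa\,\mathcal L(p,q)$
for all $q\in\mathcal Q(p)$.
\end{theorem}

\begin{proof}
The last two claims follow from (i), (ii) and \eqref{eq:LlogL}. Write $F=F_l$
and, on $(0,1)$,
\[
  \iota=p\circ P^{-1},\qquad\Gamma=\iota F=g_l\circ P^{-1},\qquad
  \tau(t)=\min(t,1-t).
\]
For $h=H\circ P$ positive with $H'\in L^1(0,1)$, we have
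\begin{equation}\label{eq:quantile}
  \int_Sh\,dg_l=-\int_0^1\Gamma H',\qquad
  \frac{|h'|}h=R\circ P,\quad\text{where }R=\frac{\iota|H'|}H .
\end{equation}
The function $\iota$ is concave, because $\iota'=(p'/p)\circ P^{-1}$; see
\cite{Bo}. Being positive, it is bounded and satisfies
$|\iota'|\le\iota/\tau$ almost everywhere.

For a compact interval $W\subset(0,1)$ let $\tau(W)=\min_W\tau$, and let
$\iota(W)$ be the value of $\iota$ at the centre. Call $W$ \emph{inner} if
$|W|\le\tau(W)$. In that case $\tau\ge\tau(W)/2$ on $2W$, and integrating
$\iota'/\iota$ gives
\begin{equation}\label{eq:flat}
  \iota\asymp\iota(W),\qquad
  \Big|1-\frac\iota{\iota(W)}\Big|\lesssim\frac{|W|}{\tau(W)}
  \qquad\text{on }2W .
\end{equation}

\emph{Proof of (i).} We may assume $\|F\|_*=1$. For $W=[-t,t]$, the function
$F$ vanishes on the left half of $W$, so
$\int_0^t|F|\le\int_W|F-F_W|\le2t$. The same holds at $1$, and hence
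\begin{equation}\label{eq:tails}
  \int_{\{s\in(0,1):\,\tau(s)\le t\}}|F|\lesssim t\qquad\text{for all }t>0 .
\end{equation}

Fix $\lambda>0$ and put $\rho=\min(\tau,\iota/\lambda)$. This function is
positive, concave and at most $\tau$, so it is $1$-Lipschitz. Take the cells
$I_k$ of Lemma \ref{lem:cells}. By \eqref{eq:cells} they are inner, and
$\lambda\ell_k\le\iota$ on $I_k$. Let $a_k$ be the average of $F$ over $I_k$.
Adjacent cells have comparable lengths, and $\tau\le2\tau(I_k)$ on $I_k$. The
definition of $\|F\|_*$ and \eqref{eq:tails} therefore give
\begin{equation}\label{eq:averages}
  |a_k-a_{k-1}|\lesssim1,\qquad\ell_k|a_k|\lesssim\tau(I_k).
\end{equation}

Call $I_k$ \emph{central} if $\rho=\iota/\lambda$ at some point of $I_k$. Then
$\iota\lesssim\lambda\ell_k$ on $I_k$, and we put $c_k=\iota(I_k)a_k$. If
$I_k$ is not central, then $\rho=\tau$ on $I_k$, so $\tau(I_k)\le3\ell_k$ and
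$|a_k|\lesssim1$; we put $c_k=0$. In both cases \eqref{eq:flat} and
\eqref{eq:averages} show that $|c_k-\iota a_k|\lesssim\iota$ on $I_k$. It
follows that $|c_k-c_{k-1}|\lesssim\iota(s_k)$, and this difference is zero
unless $I_{k-1}$ or $I_k$ is central. Thus
\begin{equation}\label{eq:ck}
  |\Gamma-c_k|\lesssim\iota\,(1+|F-a_k|)\ \text{ on }I_k,\qquad
  |c_k-c_{k-1}|\lesssim\lambda\ell_k .
\end{equation}
Also $|c_k|\lesssim\lambda\int_{I_k}|F|\to0$ as $|k|\to\infty$.

Let $H$ be positive and locally absolutely continuous on $(0,1)$, and put
$H_k=\max_{I_k}H$. Since $H_k\le\ell_k^{-1}\int_{I_k}H+\int_{I_k}|H'|$ and
$\lambda\ell_k\le\iota$ on $I_k$,
\[
  \lambda\sum_k\ell_kH_k\le\lambda\int_0^1H+\int_0^1RH .
\]
Apply Young's inequality $xy\le e^x+y\log(e+y)$ with $x=c|F-a_k|$ and
$y=R/\lambda$. Together with \eqref{eq:jn} it gives
\[
  c\int_{I_k}|F-a_k|\,RH\le2\lambda\ell_kH_k
  +\int_{I_k}R\log(e+R/\lambda)\,H .
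\]
The last two displays imply
\begin{equation}\label{eq:sum}
  \sum_k\int_{I_k}(1+|F-a_k|)RH+\lambda\sum_k\ell_kH_k
  \lesssim\int_0^1\big(\lambda+R\log(e+R/\lambda)\big)H .
\end{equation}
If $H$ is constant near $0$ and near $1$, then by \eqref{eq:abel} and
\eqref{eq:ck} the left side of \eqref{eq:sum} dominates $|\int\Gamma H'|$ up
to an absolute factor. Use \eqref{eq:quantile} and Lemma \ref{lem:trunc} with
$\Phi(x)=x\log(e+x/\lambda)$, and take the infimum over $\lambda$.

\emph{Proof of (ii).} We may assume $\kappa=1$. In this part the implicit
constants depend on $\theta$. Let $U\ge0$ be Lipschitz on $[0,1]$. Apply the
hypothesis with $h$ proportional to $(U^\theta+\eta)\circ P$ and let
$\eta\downarrow0$. By \eqref{eq:quantile},
\begin{equation}\label{eq:mult}
  \Big|\int_0^1\Gamma\,(U^\theta)'\Big|
  \le\theta\,\|U\|_{L^\theta(0,1)}^{\theta-1}\,\|\iota U'\|_{L^\theta(0,1)} .
\end{equation}

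Let $W$ be inner and let $\chi$ be the cutoff between $W$ and $2W$ used in the
proof of Theorem \ref{th:ball}. Put $\xi=\operatorname{sign}(\Gamma-\Gamma_W)$.
Let $v$ vanish outside $W$ and satisfy $v'=(\xi-\xi_W)/|W|$ on $W$. Then
$|v|\le1$. The functions $U_\pm=\chi\,(2\pm v)^{1/\theta}$ are supported in
$2W$ and satisfy $U_\pm\le3$, $|U_\pm'|\lesssim1/|W|$ and
$U_+^\theta-U_-^\theta=2v$. From \eqref{eq:mult} and \eqref{eq:flat},
\begin{equation}\label{eq:inner}
  \frac1{|W|}\int_W|\Gamma-\Gamma_W|=\int_0^1\Gamma v'\lesssim\iota(W).
\end{equation}

Next take the inner interval $W=[t/2,t]$, where $0<t\le1/2$. Let $U$ equal $1$
on $[0,t/2]$, equal $0$ on $[t,1]$, and be affine on $W$. The right side of
\eqref{eq:mult} is $\lesssim\iota(W)$. Moreover $-(U^\theta)'$ is a
probability density on $W$ bounded by $\theta/|W|$. With \eqref{eq:inner},
this gives $|\Gamma_W|\lesssim\iota(W)$, and then $\int_W|F|\lesssim|W|$.
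Summing over a geometric sequence of such intervals, and arguing likewise at
$1$, we obtain \eqref{eq:tails}.

Finally, let $W\subset\R$ be any compact interval. If $W$ is not an inner
subinterval of $(0,1)$, then $\tau\le2|W|$ on $W\cap(0,1)$, so
$\int_W|F|\lesssim|W|$ by \eqref{eq:tails}. If $W$ is inner, write
\[
  F-\frac{\Gamma_W}{\iota(W)}=\frac{\Gamma-\Gamma_W}{\iota(W)}
  +F\Big(1-\frac\iota{\iota(W)}\Big).
\]
By \eqref{eq:inner}, \eqref{eq:flat} and \eqref{eq:tails}, the average of its
absolute value over $W$ is $\lesssim1+\tau(W)^{-1}\int_W|F|\lesssim1$. In both
cases the mean oscillation of $F$ over $W$ is $\lesssim1$.
\end{proof}

\begin{remark}
For log-concave targets, then, the same metrics are dominated by
$\|r\|_{L^\theta(q)}$ for every $1<\theta<\infty$. For total variation this is
in line with the known equivalence of the Cheeger and Poincar\'e inequalities
under log-concavity, see \cite{Mi}. Theorem \ref{th:bmo} gives it for each
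test function separately. For uniform $p$, and $q$ bounded above and below,
part (i) is a form of Zygmund's classical inclusion $L\log L\subset H^1$.
\end{remark}

Duality now identifies the strongest metric satisfying \eqref{eq:main}. For
$q\in\mathcal Q(p)$ with $\J(p,q)<\infty$, define
\[
  \alpha_n=\E_q\big[r(X)\sin(n\pi P(X))\big],\qquad
  d_*(p,q)=\sup_{0<x<1}\int_{-1}^1
  \Big|\sum_{n\ge1}\alpha_nx^ne^{in\pi t}\Big|\,dt .
\]
Up to normalization, $d_*(p,q)$ is the norm of $\sum\alpha_nz^n$ in the Hardy
space $H^1$ of the disc. We use Fefferman's duality theorem \cite{FS},
\cite[Chapter VI]{Ga} in the following form. If $Z$ is a real integrable
function of mean zero on $\T=\R/2\mathbb Z$, then
\begin{equation}\label{eq:feff}
  \Big\|\sum_{n\ge1}\hat Z(n)z^n\Big\|_{H^1}\asymp
  \sup\Big\{\Big|\int_\T Z\varphi\Big|:\ \varphi\text{ real and bounded},\
  \|\varphi\|_{\mathrm{BMO}(\T)}\le1\Big\}.
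\end{equation}

\begin{corollary}\label{cor:hardy}
Let $p\in\mathcal G$ be log-concave, and let $q\in\mathcal Q(p)$ satisfy
$\J(p,q)<\infty$. Then
\[
  d_*(p,q)\asymp\sup\big\{|\Delta_l(q)|:\ K_p(l)\le1\big\}.
\]
In particular $d_*(p,q)\lesssim\sqrt{\J(p,q)}$, and every class $\mathcal H$
which satisfies \eqref{eq:main} on $\mathcal Q(p)$ has
$d_{\mathcal H}(p,q)\lesssim\kappa\,d_*(p,q)$.
\end{corollary}

\begin{proof}
Let $q=hp$ and let $Z$ be the odd function on $\T$ which equals
$(rh)\circ P^{-1}$ on $(0,1)$. Then $\hat Z(n)=-i\alpha_n$. Taking odd parts
and Fej\'er means does not increase the BMO norm, so in \eqref{eq:feff} we may
restrict $\varphi$ to sine polynomials. For odd $\varphi$ we have
\[
  \|\varphi\|_{\mathrm{BMO}(\T)}\asymp\|\varphi\,\mathbb I_{(0,1)}\|_* .
\]
Indeed, $\varphi$ has mean zero on arcs centred at $0$ or $1$. Both sides are
therefore comparable to the sum of the largest mean oscillation over
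subintervals of $(0,1)$ and $\sup_tt^{-1}\int_{\{\tau\le t\}}|\varphi|$.

If $\varphi$ is a sine polynomial, then
$l=\mathcal T_p(\varphi\circ P)=(\iota\varphi)'\circ P$ is bounded, because
$|\iota'\varphi|\le\iota|\varphi|/\tau$. It has
$F_l=\varphi\,\mathbb I_{(0,1)}$, and $\Delta_l(q)=\frac12\int_\T Z\varphi$ by
Lemma \ref{lem:trunc}. Theorem \ref{th:bmo} gives
$K_p(l)\lesssim\|\varphi\|_{\mathrm{BMO}(\T)}$. This bounds $d_*$ by a
multiple of the supremum.

Conversely, let $K_p(l)\le1$, so that $\|F_l\|_*\lesssim1$. By concavity
$\iota\ge2\iota(1/2)\tau$. Hence for $\lambda<2\iota(1/2)$ no cell in the
proof of Theorem \ref{th:bmo}(i) is central, and the averages $a_k$ are
bounded. Then \eqref{eq:sum} shows that $\E_q|f_l(X)r(X)|<\infty$, and
$\Delta_l(q)=\int_0^1ZF_l$ by Lemma \ref{lem:trunc}. Truncating $F_l$ at
$\pm n$ at most doubles its BMO norm. Apply \eqref{eq:feff} to the odd
extensions of these truncations and let $n\to\infty$ to get
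$|\Delta_l(q)|\lesssim d_*(p,q)$.
\end{proof}

\section{Applications}\label{sec:appl}

Shimizu \cite{Sh75} proved for the Gaussian target that
\begin{equation}\label{eq:shimizu}
  \sup_{y\in S}|p(y)-q(y)|\le\kappa\sqrt{\J(p,q)},
\end{equation}
and \cite[Corollary 5.1]{LS} gives $\kappa=1$ for power exponential targets.
Theorem \ref{th:best} decides, for every $p\in\mathcal G$, whether such an
inequality holds. Let
\[
  \beta=\sup_{x\in S}|\sigma(x)|\min\big(P(x),1-P(x)\big).
\]
This is Muckenhoupt's constant, which is comparable to the Poincar\'e constant
of $p$ \cite{Mu,BG}. For $y\in S$ put
\[
  \Theta(y)=\sup\Big\{\frac t{\mu([\sigma(y)-t,\sigma(y)+t])}:\
  t\in(0,\infty),\ t\le|\sigma(y)|+\beta\Big\}.
\]

\begin{corollary}\label{cor:sup}
For $p\in\mathcal G$ and $y\in S$ we have
$K_p(\delta_y)\asymp p(y)\sqrt{\Theta(y)}$. Hence \eqref{eq:shimizu} holds for
some finite $\kappa$ and all $q\in\mathcal Q(p)$ if and only if $p^2\Theta$ is
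bounded. If $p$ is unimodal, the best $\kappa$ satisfies
$\kappa\asymp\|p\|_\infty\sqrt\beta$.
\end{corollary}

The computation is in the Appendix. Our second application gives the best
variance parameter in Hoeffding's inequality for a Langevin diffusion, up to
absolute factors.

\begin{corollary}
Let $p$ be a positive $C^1$ density on $\R$ and let $(X_t)$ be the stationary
diffusion with generator $u''+(p'/p)u'$. For bounded $l$ with $\E_p[l(X)]=0$,
let $\kappa_0$ be the infimum of the $\kappa>0$ such that
\[
  \mathrm P\Big(\pm\frac1t\int_0^tl(X_s)\,ds\ge x\Big)
  \le\exp\Big(-\frac{tx^2}{4\kappa^2}\Big)
\]
for both signs and all $t,x>0$. Then $\frac15B_p(l)\le\kappa_0\le200B_p(l)$.
If $p$ is log-concave, then $\kappa_0\asymp\|F_l\|_*$.
\end{corollary}

\begin{proof}
By \cite[Theorem 2.2]{GLWY}, for an ergodic reversible process these deviation
bounds hold if and only if $(\int l\,d\nu)^2\le4\kappa^2I(\nu)$ for all
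probability measures $\nu$, where $I$ is the Donsker--Varadhan information.
Here $I=\J/4$, so $\kappa_0=K_p(l)$. Apply Theorems \ref{th:best} and
\ref{th:bmo}.
\end{proof}

The next two examples show the limits of the self-improvement in Theorem
\ref{th:bmo}.

\begin{example}[$L\log L$ cannot be weakened]\label{ex:log}
Let $p\in\mathcal G$ be log-concave. For real $n\ge0$ put
\[
  \varphi_n(t)=\min\Big(n,\ \log_+\frac1{4|t-1/2|}\Big),\qquad
  l_n=\mathcal T_p(\varphi_n\circ P).
\]
The $\varphi_n$ are truncated logarithms supported in $[1/4,3/4]$, so
$\|\varphi_n\|_*\lesssim1$. Thus $\mathcal H=\{l_n\}$ satisfies
\eqref{eq:main} with an absolute constant. Its Stein factor is infinite, since
$\|f_{l_n}\|_\infty=n$.

Let $\Phi$ be a Young function with $\Phi(x)=o(x\log x)$ as $x\to\infty$. Put
$\eta=e^{-n}/4$. Let $H_n$ equal $1/2$ on $(0,1/2-\eta]$, equal $3/2$ on
$[1/2+\eta,1)$, and be affine in between. For $q_n=(H_n\circ P)\,p$,
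\eqref{eq:quantile} gives $|\Delta_{l_n}(q_n)|\sim n\,\iota(1/2)$. The score
difference is bounded by $\|p\|_\infty/\eta$ and vanishes outside a set of
$q_n$-probability $2\eta$. So for every $c>0$,
\[
  \E_{q_n}\Big[\Phi\Big(\frac{|r(X)|}{cn}\Big)\Big]
  \le2\eta\,\Phi\Big(\frac{\|p\|_\infty}{cn\eta}\Big)\longrightarrow0 .
\]
The Luxemburg norm $\|r\|_{L^\Phi(q_n)}$ is therefore $o(n)$. Hence
$d_{\mathcal H}(p,q)$ is not bounded by any multiple of $\|r\|_{L^\Phi(q)}$.
\end{example}

\begin{example}[Log-concavity cannot be dropped]
Fix $1<\theta<2$ and $\theta-1<\gamma<1$. Let $p_\eta$ be proportional to
$(|x|+\eta)^\gamma$ on $(-1,1)$, and let $l(x)=\operatorname{sign}(x)$. Then
$|G(s)-G(t)|\le\mu([s,t])$ for $s<t$, and $G$ vanishes outside $\sigma(S)$.
Hence $V_l(I)\le|\sigma(S)|\,\mu(I)^2$ and
$B_{p_\eta}(l)^2\le\int_{-1}^1dx/p_\eta$. By Theorem \ref{th:best},
$K_{p_\eta}(l)$ stays bounded as $\eta\to0$. On the other hand, for
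$h(x)=1+\frac12\max(-1,\min(1,x/\eta))$ and $q=hp_\eta$,
\[
  \Delta_l(q)\to\tfrac12,\qquad
  \E_q|r(X)|^\theta=O(\eta^{1+\gamma-\theta})\to0 .
\]
So the best constant for the exponent $\theta$ tends to infinity.
\end{example}

We end with the standard Gaussian density $\phi$, where the gap between the
Stein factor and the best constant appears for the Stieltjes kernels
$l^\eta(x)=x/(x^2+\eta^2)$, $0<\eta\le1$. Put
\[
  f^\eta(x)=\frac12\log\frac{x^2+\eta^2}{x^2+1}.
\]
The function $l^\eta-\mathcal T_\phi f^\eta=x/(x^2+1)+xf^\eta$ is bounded
uniformly in $\eta$. By the classical Gaussian Stein bound, recalled in
\cite[Example 4.1]{LS}, so is its Stein solution $f_{l^\eta}-f^\eta$. Moreover
$f^\eta\circ P^{-1}+\varphi_{\log(1/\eta)}$ is bounded uniformly in $\eta$,
with $\varphi_n$ as in Example \ref{ex:log}. Hence
$\|f_{l^\eta}\|_\infty=\log(1/\eta)+O(1)$, while $\|F_{l^\eta}\|_*\lesssim1$.
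The Stein factor thus gives no bound uniform in $\eta$, whereas Theorem
\ref{th:bmo} gives, for all $q\in\mathcal Q(\phi)$,
\[
  \sup_{0<\eta\le1}\Big|\E_q\Big[\frac X{X^2+\eta^2}\Big]\Big|
  \lesssim\mathcal L(\phi,q)\le3\sqrt{\J(\phi,q)} .
\]

\appendix

\section{The constant for the supremum distance}

We prove Corollary \ref{cor:sup}. Put $z=\sigma(y)$, $T=|z|+\beta$ and
$N=B_p(\delta_y)^2/p(y)^2$. By Theorem \ref{th:best}, the first claim amounts
to $N\asymp\Theta(y)$. Note that $\Theta(y)\ge T$. If $M$ is the distribution
function of $\mu$, then $M(0)=1/2$ and
\[
  G=p(y)G_0,\qquad G_0=\mathbb I_{[z,\infty)}-M,\qquad
  \beta=\sup_s|s|\min(M(s),1-M(s)).
\]

\emph{Upper bound.} We may assume $\beta<\infty$. We use the identity
$\int_0^\infty\min(c,\beta/s)^2\,ds=2\beta c$. Between $0$ and $z$ we have
$|G_0|\le1$, and elsewhere $|G_0(s)|\le\min(1/2,\beta/|s|)$. So
$\int G_0^2\le2T$.

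If $z\in I$, put $t=\min(|I|/2,T)$. Then $\int_IG_0^2\le2t$ and
$2I\supset[z-t,z+t]$, so $\int_IG_0^2\le2\Theta(y)\mu(2I)$.

If $I$ lies to the left of $z$ and has left endpoint $s_0$, then $G_0=-M$ on
$I$. There $0\le M(s)-M(s_0)\le\mu(I)$, and $M(s)\le\beta/|s|$ for $s<0$. Thus
\[
  \int_I(M-M(s_0))^2\le2\beta\mu(I)+|z|\mu(I)^2\le2T\mu(I).
\]
Intervals to the right of $z$ are treated symmetrically. Hence
$N\le2\Theta(y)$.

\emph{Lower bound.} Assume $N<\infty$. Since $|G_0|\ge1/2$ between $0$ and
$z$, \eqref{eq:between} gives $|z|\le4N$. Next let $s>|z|$ with $M(s)<1$, and
put $u(t)=\min((t-|z|)_+,s-|z|)$, so that $u(z)=0$. Take $h$ proportional to
$(u\circ\sigma)^2+\eta$ in the inequality
$|q(y)-p(y)|\le K_p(\delta_y)\sqrt{\J(p,q)}$ and let $\eta\downarrow0$. This
gives
\[
  p(y)^2\le4K_p(\delta_y)^2\,\frac{\int u'^2\,dt}{\int u^2\,d\mu}
  \le\frac{4K_p(\delta_y)^2}{(s-|z|)(1-M(s))}.
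\]
By Theorem \ref{th:best}, $s(1-M(s))\lesssim|z|+N$, and this bound is trivial
for the remaining $s\ge0$. The left tail is symmetric, so $T\lesssim N$.

Now let $0<t\le T$. If $\mu([z-t,z+t])>1/2$, then
$t/\mu([z-t,z+t])\le2T\lesssim N$. Otherwise take $I=[z-t/2,z+t/2]$. Every
value of $G_0$ on the right half of $I$ exceeds every value on the left half
by at least $1/2$. By \eqref{eq:double}, $V_{\delta_y}(I)\ge p(y)^2t/16$, so
$t/\mu([z-t,z+t])\le16N$. Hence $\Theta(y)\lesssim N$.

\emph{Unimodal targets.} As $\Theta\ge\beta$, it suffices to prove
$p(y)^2\Theta(y)\le96\beta\|p\|_\infty^2$ when the right side is finite. The
density $m$ is unimodal, with mode $z_0$ say. Since
$\mu([-4\beta,4\beta])\ge1/2$, some $s_1\in[-4\beta,4\beta]$ has
$m(s_1)\ge1/(16\beta)$. So $16\beta\|p\|_\infty^2\ge1$. Also
$m\ge1/(16\beta)$ between $s_1$ and $z_0$, which forces $|z_0|\le20\beta$. The
ratio $\mu([z_0-t,z_0+t])/t$ is nonincreasing in $t$, so it is at least
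$1/(48\beta)$ for $t\le24\beta$.

Let $0<t\le T$, and recall that $m(z)=p(y)^2$. If $t\le2|z-z_0|$, then
$\mu([z-t,z+t])\ge m(z)t/2$, and
\[
  \frac{p(y)^2\,t}{\mu([z-t,z+t])}\le2\le32\beta\|p\|_\infty^2 .
\]
If $t>2|z-z_0|$, then $t\le|z-z_0|+21\beta$ gives $t\le42\beta$. Moreover
$[z-t,z+t]$ contains $[z_0-t/2,z_0+t/2]$. So $t/\mu([z-t,z+t])\le96\beta$,
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Bo} S.~G. Bobkov, \emph{Extremal properties of half-spaces for
log-concave distributions}, Ann. Probab. \textbf{24} (1996), 35--48.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze, \emph{Exponential integrability and
transportation cost related to logarithmic Sobolev inequalities}, J. Funct.
Anal. \textbf{163} (1999), 1--28.

\bibitem{CLMS} R.~Coifman, P.-L. Lions, Y.~Meyer and S.~Semmes,
\emph{Compensated compactness and Hardy spaces}, J. Math. Pures Appl.
\textbf{72} (1993), 247--286.

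\bibitem{DFP} B.~Devyver, M.~Fraas and Y.~Pinchover, \emph{Optimal Hardy
weight for second-order elliptic operator: an answer to a problem of Agmon},
J. Funct. Anal. \textbf{266} (2014), 4422--4489.

\bibitem{FS} C.~Fefferman and E.~M. Stein, \emph{$H^p$ spaces of several
variables}, Acta Math. \textbf{129} (1972), 137--193.

\bibitem{GGW} F.~Gao, A.~Guillin and L.~Wu, \emph{Bernstein type's
concentration inequalities for symmetric Markov processes}, arXiv:1002.2163.

\bibitem{Ga} J.~B. Garnett, \emph{Bounded analytic functions}, Academic Press,
New York, 1981.

\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao,
\emph{Transportation-information inequalities for Markov processes}, Probab.
Theory Related Fields \textbf{144} (2009), 669--695. Numbering as in
arXiv:0706.4193.

\bibitem{JN} F.~John and L.~Nirenberg, \emph{On functions of bounded mean
oscillation}, Comm. Pure Appl. Math. \textbf{14} (1961), 415--426.

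\bibitem{JB} O.~Johnson and A.~Barron, \emph{Fisher information inequalities
and the central limit theorem}, Probab. Theory Related Fields \textbf{129}
(2004), 391--409.

\bibitem{LS} C.~Ley and Y.~Swan, \emph{Stein's density approach and
information inequalities}, Electron. Commun. Probab. \textbf{18} (2013),
no.~7, 1--14. Numbering as in arXiv:1210.3921.

\bibitem{MV} V.~G. Maz'ya and I.~E. Verbitsky, \emph{Infinitesimal form
boundedness and Trudinger's subordination for the Schr\"odinger operator},
Invent. Math. \textbf{162} (2005), 81--136.

\bibitem{Mi} E.~Milman, \emph{On the role of convexity in isoperimetry,
spectral gap and concentration}, Invent. Math. \textbf{177} (2009), 1--43.

\bibitem{Mu} B.~Muckenhoupt, \emph{Hardy's inequality with weights}, Studia
Math. \textbf{44} (1972), 31--38.

\bibitem{Shen} Z.~Shen, \emph{$L^p$ estimates for Schr\"odinger operators with
certain potentials}, Ann. Inst. Fourier \textbf{45} (1995), 513--546.

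\bibitem{Sh75} R.~Shimizu, \emph{On Fisher's amount of information for
location family}, in: A Modern Course on Statistical Distributions in
Scientific Work, vol.~3, Reidel, Dordrecht, 1975, 305--312.

\bibitem{To} X.~Tolsa, \emph{BMO, $H^1$, and Calder\'on--Zygmund operators for
non doubling measures}, Math. Ann. \textbf{319} (2001), 89--149.

\end{thebibliography}

\end{document}
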